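# Spectral Types of Sparse Random Matrices with Absolutely Continuous Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large sparse random matrix on a locally tree-like graph is described by an operator on a unimodular random tree. Suppose that the tree has finite mean degree and is either finite or has infinitely many ends, and that the couplings or the on-site potentials are i.i.d. with a density. We prove that the operator then almost surely has no singular continuous spectrum. There is no restriction on the energy, the strength of the disorder or the shape of the density. The theorem covers randomly weighted adjacency matrices and Laplacians on the Erdős–Rényi limit tree, and the Anderson model on the Bethe lattice. Under the same assumptions we prove Kühn's conjecture that the singular term of the cavity distribution gives the density of localized states, away from zero energy. We also exclude singular continuous spectrum for the Anderson model with an i.i.d. absolutely continuous potential on any non-elementary hyperbolic group. Discrete disorder is not covered.

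## 1 Introduction

Trees have served as a testing ground for localization theory since the work of Abou-Chacra, Anderson and Thouless [1]. They also govern the sparse random matrices of Rodgers and Bray [2]. The limiting eigenvalue distribution of such a matrix is the average $\mathbb E\mu_o$ of the spectral measure at the root $o$ of an operator $M$ on a random tree [3].

Kühn [4] solved the self-consistency equations for these ensembles by population dynamics and proposed a way to separate localized from extended states. Write
$$
\langle\delta_o,(M-z)^{-1}\delta_o\rangle=\frac{-1}{z+\Sigma(z)},\qquad \Sigma(\lambda+i0)=b+ia . \tag{1}
$$
At a given energy $\lambda$, he split the law of $(a,b)$ as $P_0(b)\delta(a)+\tilde P(a,b)$. With $\mathcal L_\varepsilon(x)=\varepsilon/[\pi(x^2+\varepsilon^2)]$, the two terms contribute
$$
\rho_{s,\varepsilon}(\lambda)=\mathbb E\big[\mathcal L_\varepsilon(b+\lambda);\,a=0\big],\qquad
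\rho_c(\lambda)=\frac1\pi\,\mathbb E\Big[\frac{a}{a^2+(b+\lambda)^2};\,a>0\Big] \tag{2}
$$
to the density of states. On numerical evidence he conjectured that $P_0(-\lambda)=\lim_{\varepsilon\to0}\rho_{s,\varepsilon}(\lambda)$ is the contribution of the pure point spectrum.

The difficulty is that $a=0$ only signals *singular* spectrum. The conjecture therefore requires that individual realizations of $M$ have no singular continuous spectrum, that is, no third phase between the localized and the absolutely continuous one. This cannot be read off from $\mathbb E\mu_o$, which for continuous disorder has a density away from zero whatever the spectral type of $M$. Nor is it automatic: i.i.d. potentials do produce singular continuous spectrum on some trees [5]. Intermediate phases on tree-like graphs have been much debated in physics [6, 7].

The strongest earlier results concern the Anderson model on the regular tree. It has point spectrum at strong disorder [8] and absolutely continuous spectrum at weak disorder [9, 10]. Under regularity assumptions, Aizenman and Warzel [11] gave criteria for the two types in the form of opposite strict inequalities for a decay exponent. These leave undecided the energies at which equality holds. Aggarwal and Lopatto [12] determined the spectral decomposition for a class of unbounded potentials when the degree is sufficiently large. Jakšić and Last [13] showed that singular spectrum avoids the essential support of the absolutely continuous spectrum, which does not determine its type.

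For unweighted Galton–Watson trees, the results in [14, 15, 16] concern the presence or absence of an absolutely continuous part. We know of no earlier result that excludes singular continuous spectrum at all energies and all disorder strengths, even on the 3-regular tree.

Theorem 1 below does so for i.i.d. couplings or potentials with a density, on every unimodular tree of finite mean degree that is finite or has infinitely many ends. Kühn's conjecture for these ensembles, away from zero energy, is Theorem 2.

The proof does not locate the transition. It regards the normalized squared Green function as a probability measure on the tree, and asks whether this measure spreads into three different branches. At singular continuous energies it cannot. At Lebesgue-typical energies it must, because the mean degree exceeds two. Spectral averaging makes the two statements contradict each other.

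We use spectral averaging as in Simon and Wolff [17]. Lemma 3 is a form of the simplicity of singular spectrum due to Jakšić and Last [18]. The geometric steps are modelled on Adams's theorem on ends of amenable treed equivalence relations [19], and on the proof by Benjamini, Lyons, Peres and Schramm that critical percolation dies out on nonamenable groups [20].

Section 2 sets up the ensembles and analyses their Green functions. Sections 3.1 and 3.2 prove the two main theorems. Section 3.3 specializes them to graphs with a prescribed degree distribution, Section 3.4 determines how the self-energy depends on the regularizer, and Section 3.5 treats hyperbolic groups. Section 4 lists what remains open.

## 2 Cavity Analysis

### 2.1 General Formulation

A random rooted locally finite tree $(T,o)$, possibly carrying marks, is *unimodular* if it satisfies the mass transport principle
$$
\mathbb E\sum_xF(o,x)=\mathbb E\sum_xF(x,o) \tag{3}
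$$
for every non-negative measurable isomorphism-invariant function $F$ of the marked tree and two vertices. Local limits of finite graphs are unimodular, and adding i.i.d. marks preserves this property [21]. Our assumption on the tree is:

**(T)** $(T,o)$ is unimodular, $\mathbb E\deg(o)<\infty$, and almost surely $T$ is finite or has infinitely many ends.

We consider three ensembles of real symmetric matrices indexed by $T$. In each, $M_{xy}=0$ unless $x=y$ or $x\sim y$.

- **(A)** Random couplings: $M_{xy}=K_{xy}$ for $x\sim y$, and $M_{xx}=0$.
- **(L)** Zero row sums: $M_{xy}=K_{xy}$ for $x\sim y$, and $M_{xx}=-\sum_{y\sim x}K_{xy}$.
- **(S)** Schrödinger operators: $M=M^0+\operatorname{diag}(V_x)$, where $M^0$ is the adjacency matrix or the graph Laplacian of $T$.

Given $T$, the $K_{xy}$, respectively the $V_x$, are i.i.d. with an absolutely continuous law. No moment condition is imposed. Almost surely $M$ is essentially self-adjoint on the finitely supported vectors (Appendix A). So are its restrictions to branches, since cutting an edge is a bounded perturbation.

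The *root variables* $\xi$ are $(K_{oy})_{y\sim o}$ in (A) and (L), and $V_o$ in (S). The tree together with all other variables is the *environment*.

We write $\mu_\phi$ for the spectral measure of a vector $\phi$, and $\mu_x=\mu_{\delta_x}$. The superscripts ac, sc, pp and s denote the absolutely continuous, singular continuous, pure point and singular parts of a measure. For $z=\lambda+i\varepsilon$ with $0<\varepsilon\le1$, put $G=(M-z)^{-1}$ and $g_x=G\delta_x$. Then $\varepsilon\|g_x\|^2=\operatorname{Im}G_{xx}$.

For $y\sim x$, let $T_{y\to x}$ be the component of $y$ after the edge $xy$ is removed. These components are the *branches at $x$*. Let $\Gamma_{y\to x}(z)$ be the diagonal entry at $y$ of the resolvent of $M$ restricted to $T_{y\to x}$. The usual cavity identities are
$$
-\frac1{G_{xx}}=z-M_{xx}+\sum_{y\sim x}M_{xy}^2\,\Gamma_{y\to x}, \tag{4}
$$
$$
-\frac1{\Gamma_{x\to w}}=z-M_{xx}+\sum_{y\sim x,\;y\ne w}M_{xy}^2\,\Gamma_{y\to x}, \tag{5}
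$$
and, along the path $x=x_0,\dots,x_n=y$,
$$
\frac{G_{xy}}{G_{xx}}=\prod_{j=1}^n\big(-M_{x_{j-1}x_j}\Gamma_{x_j\to x_{j-1}}\big). \tag{6}
$$

We use four standard facts. For the first three see [22]; for the last see [21, Lemma 2.3 and Theorems 6.1, 6.2].

**(F1)** A linear combination of Herglotz functions that is not identically zero has a finite non-zero limit at $\lambda+i0$ for Lebesgue-a.e. $\lambda$. If $F_\mu$ is the Stieltjes transform of a finite measure $\mu$, then $\mu^{\rm ac}$ has density $\pi^{-1}\operatorname{Im}F_\mu(\lambda+i0)$, and $\operatorname{Im}F_\mu(\lambda+i\varepsilon)\to\infty$ for $\mu^{\rm s}$-a.e. $\lambda$.

**(F2)** Let $\mu,\nu$ be finite measures. For $\mu$-a.e. $\lambda$, the ratio $\operatorname{Im}F_\nu/\operatorname{Im}F_\mu$ at $\lambda+i\varepsilon$ converges as $\varepsilon\to0$. Its limit is the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$.

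**(F3)** If $\phi\neq0$ and $\mu^t_\phi$ is its spectral measure for $M+t\phi\phi^*$, then $\int\mu^t_\phi\,dt$ is Lebesgue measure.

**(F4)** In a unimodular graph, a property that holds almost surely at the root holds almost surely at every vertex. An almost surely infinite unimodular tree with $\mathbb E\deg(o)\le2$ almost surely has at most two ends.

Our main object is the probability measure on $T$ given by
$$
p_x^z(y)=|G_{xy}(z)|^2/\|g_x\|^2 .
$$
Call $\lambda$ *regular* for $M$ if every $\Gamma_{y\to x}(\lambda+i0)$ exists and is finite and non-zero. By (F1), Lebesgue-a.e. $\lambda$ is regular.

**Lemma 1.** *Let $\lambda$ be regular for $M$.*

*(i) For $x\sim y$ there is a constant $C$, independent of $\varepsilon$, such that $p_x^z\le Cp_y^z$.*

*(ii) Suppose $M'$ arises from $M$ by changing the root variables, keeping all couplings non-zero, and $\lambda$ is regular for $M'$ too. Then for each $x$ there is a constant $C$, independent of $\varepsilon$, such that $p_x'^{\,z}\le Cp_x^z$.*

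*Proof.* (i) By (6) and the symmetry of $G$, the ratio $G_{xw}/G_{yw}$ equals $-M_{xy}\Gamma_{x\to y}$ for $w\in T_{y\to x}$, and $-1/(M_{xy}\Gamma_{y\to x})$ for all other $w$. Both values stay away from $0$ and $\infty$.

(ii) For fixed $x$, the factors in (6) are indexed by the edges directed towards $x$. Only finitely many of these factors differ between $M$ and $M'$, and each of them stays away from $0$ and $\infty$. ∎

### 2.2 Spectral Averaging

**Lemma 2.** *Fix the environment and a Lebesgue-null Borel set $Z\subset\mathbb R\setminus\{0\}$. Then $\mu_o(Z)=0$ for Lebesgue-a.e. $\xi$.*

*Proof.* For (S) this is (F3). In the other ensembles we may assume $\deg(o)\ge1$, since otherwise $\mu_o=\delta_0$.

In (L), the coupling $K_{oy}$ enters $M$ through the term $-K_{oy}\phi_y\phi_y^*$, where $\phi_y=\delta_o-\delta_y$. Since $M\delta_o=-\sum_yK_{oy}\phi_y$, the Cauchy–Schwarz inequality gives
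$$
\lambda^2\mu_o(d\lambda)\le\Big(\sum_{y\sim o}K_{oy}^2\Big)\sum_{y\sim o}\mu_{\phi_y}(d\lambda). \tag{7}
$$
Now apply (F3) to each $K_{oy}$.

In (A), fix the direction of $\xi$ and let $t=|\xi|^2$. Then $-1/G_{oo}=z+t\sigma(z)$, where $\sigma=X+iY$ is a Herglotz function independent of $t$. Thus
$$
\operatorname{Im}G_{oo}=\frac{\varepsilon+tY}{(\lambda+tX)^2+(\varepsilon+tY)^2}.
$$
Let $t\in[u,2u]$ with $u>0$, and put $v=\varepsilon+uY$. The right side is at most $2v/((\lambda+tX)^2+v^2)$, whose integral in $t$ is at most $2\pi/|X|$. If $|X|\le|\lambda|/(4u)$, we use instead $\operatorname{Im}G_{oo}\le1/|\lambda|$. In either case
$$
\int_u^{2u}\operatorname{Im}G_{oo}\,dt\le8\pi u/|\lambda|,
$$
uniformly in $\varepsilon$. So $\int_u^{2u}\mu_o\,dt$ is absolutely continuous away from $0$, for every $u>0$. ∎

### 2.3 Green Functions at Singular Energies

At energies in the singular spectrum, all the vectors $g_y$ become parallel as $\varepsilon\to0$.

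**Lemma 3.** *Fix the environment. For Lebesgue-a.e. $\xi$ and $\mu_o^{\rm s}$-a.e. $\lambda\ne0$, the energy $\lambda$ is regular, the limits $\psi(y)=\lim_{\varepsilon\to0}G_{oy}/G_{oo}$ are finite and non-zero, and*
$$
\|g_y-\psi(y)g_o\|=o(\|g_o\|)\qquad\text{for every }y. \tag{8}
$$
*For these $\xi$ it follows that:*

*(i) $\|p_y^z-p_o^z\|_1\to0$ for every $y$ and $\mu_o^{\rm s}$-a.e. $\lambda\neq0$;*

*(ii) $\mu_\phi\ge|\sum_y\phi(y)\psi(y)|^2\,\mu_o^{\rm s}$ on $\mathbb R\setminus\{0\}$, for every finitely supported $\phi$;*

*(iii) $\sum_y|\psi(y)|^2=\infty$ for $\mu_o^{\rm sc}$-a.e. $\lambda$.*

*Proof.* By (F1) we may assume $\operatorname{Im}G_{oo}\to\infty$, and hence $1/G_{oo}\to0$.

We first show that the cavity functions directed towards $o$ have finite non-zero limits. In (A) and (S) they do not depend on $\xi$, so this follows from (F1) and Lemma 2.

In (L), by (7), it suffices to consider $\mu_{\phi_y}$-typical $\lambda$ for each neighbour $y$ of $o$. Among the functions directed towards $o$, only $\Gamma_{y\to o}$ depends on $K_{oy}$. By (5),
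$$
\Gamma_{y\to o}=-1/(K_{oy}+m_y), \tag{9}
$$
where the Herglotz function $m_y$ does not depend on $\xi$. By (F1) and (F3), we may assume that $m_y$ and all the other functions directed towards $o$ have finite non-zero limits. The limit of $\Gamma_{y\to o}$ is then non-zero by (9). It is finite by (4), because $1/G_{oo}\to0$.

For the functions directed away from $o$, subtract (5) from (4):
$$
1/G_{xx}=1/\Gamma_{x\to y}-M_{xy}^2\Gamma_{y\to x}.
$$
Suppose $1/G_{xx}\to0$ and $y$ is a child of $x$. This identity shows that $\Gamma_{x\to y}$ has a finite non-zero limit and that $M_{xy}^2\Gamma_{x\to y}\Gamma_{y\to x}\to1$. Exchanging $x$ and $y$ in it then gives $1/G_{yy}\to0$. By induction $\lambda$ is regular. By (6), $\psi$ is finite and nowhere zero.

Let $y$ be a child of $x$. Let $\tilde g$ be the resolvent of the restriction to $T_{y\to x}$ applied to $\delta_y$, extended by zero. Then $(M-z)\tilde g=\delta_y+M_{xy}\Gamma_{y\to x}\delta_x$, so
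$$
g_y=-M_{xy}\Gamma_{y\to x}\,g_x+\tilde g .
$$
Here $\varepsilon\|\tilde g\|^2=\operatorname{Im}\Gamma_{y\to x}$ is bounded, whereas $\varepsilon\|g_o\|^2\to\infty$. Induction gives (8).

Claim (i) is immediate from (8). Claim (ii) follows from (8) and (F2), since $\operatorname{Im}F_{\mu_\phi}=\varepsilon\|G\phi\|^2$.

For (iii), let $\varepsilon\to0$ in $(M-z)g_o/G_{oo}=\delta_o/G_{oo}$. This gives $M\psi=\lambda\psi$ pointwise. If $\psi\in\ell^2$, essential self-adjointness makes $\lambda$ an eigenvalue. The eigenvalues form a countable set, which $\mu_o^{\rm sc}$ does not charge. ∎

### 2.4 Branching of the Green Function

For a probability measure $p$ on $T$, let $\tau_x(p)$ be the probability that three independent samples from $p$ lie in three different branches at $x$. For a given triple there is at most one such $x$. Hence
$$
\sum_x\tau_x(p)\le1,\qquad|\tau_x(p)-\tau_x(p')|\le3\|p-p'\|_1 . \tag{10}
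$$

The first of the next two lemmas says that Green functions do not branch at singular continuous energies.

**Lemma 4.** *There is a deterministic sequence $\varepsilon_k\to0$ with the following property. Almost surely, for $\mu_o^{\rm sc}$-a.e. $\lambda$ and with $z_k=\lambda+i\varepsilon_k$,*
$$
\tau_x(p_x^{z_k})\to0\qquad\text{for every vertex }x. \tag{11}
$$

*Proof.* Let $\mathbb Q=\mathbb P(dM)\,\mu_o^{\rm sc}(d\lambda)$, a measure of total mass at most one. Fix $\varepsilon$ and apply (3) to
$$
F(x,y)=\int\tau_x(p_y^{\lambda+i\varepsilon})\,\mu_y^{\rm sc}(d\lambda).
$$
By (10), $\sum_xF(x,o)\le1$. By Lemma 3(ii), $\mu_y^{\rm sc}\ge|\psi(y)|^2\mu_o^{\rm sc}$. Therefore
$$
\int\sum_y|\psi(y)|^2\,\tau_o(p_y^z)\;d\mathbb Q\le1 . \tag{12}
$$

Fix $\delta,A>0$. By Lemma 3(iii) there is a radius such that the ball $D$ of that radius about $o$ satisfies
$$
\mathbb Q\Big(\sum_{y\in D}|\psi(y)|^2<A\Big)\le1/A .
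$$
By Lemma 3(i) and (10), $\max_{y\in D}|\tau_o(p_y^z)-\tau_o(p_o^z)|\to0$ $\mathbb Q$-a.e. Markov's inequality applied to (12) now gives
$$
\limsup_{\varepsilon\to0}\;\mathbb Q\big(\tau_o(p_o^z)>2\delta\big)\le\frac1A+\frac1{\delta A}.
$$
Since $A$ is arbitrary, $\tau_o(p_o^z)\to0$ in $\mathbb Q$-measure. So it converges $\mathbb Q$-a.e. along some sequence $\varepsilon_k$.

By (F4), almost surely, for every $x$ we have $\tau_x(p_x^{z_k})\to0$ for $\mu_x^{\rm sc}$-a.e. $\lambda$. Since $\psi(x)\neq0$, Lemma 3(ii) gives $\mu_o^{\rm sc}\ll\mu_x^{\rm sc}$. This proves (11). ∎

Fix this sequence. Call $\lambda$ *narrow* for $M$ if it is regular and satisfies (11). This property does not involve the root.

**Lemma 5.** *For every fixed $\lambda$, the event $\mathcal N$ that $T$ is infinite and $\lambda$ is narrow has probability zero.*

*Proof.* For $x\sim y$ let $q_{xy}=p_x^{z_k}(T_{y\to x})$, which is positive by (6). For $\kappa>0$ put
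$$
F_k(x,y)=\frac{q_{xy}^\kappa}{q_{xy}^\kappa+q_{yx}^\kappa}.
$$
Since $F_k(x,y)+F_k(y,x)=1$ and $\mathcal N$ does not depend on the root, (3) gives
$$
\tfrac12\,\mathbb E[\deg(o);\mathcal N]=\mathbb E\Big[\sum_{y\sim o}F_k(o,y);\mathcal N\Big]. \tag{13}
$$

On $\mathcal N$, Lemma 1(i) provides a finite random $C\ge1$, independent of $k$ and $\kappa$, with $q_{yo}\ge(1-q_{oy})/C$ for all $y\sim o$. Hence
$$
F_k(o,y)\le C^\kappa\chi(q_{oy}),\qquad\chi(q)=\frac{q^\kappa}{q^\kappa+(1-q)^\kappa}.
$$
Order the numbers $q_{oy}$ as $q_1\ge q_2\ge\cdots$, padding with zeros if necessary. The function $\chi$ is increasing, $\chi(q)+\chi(1-q)=1$, and $q_1+q_2\le1$. So $\chi(q_1)+\chi(q_2)\le1$. The remaining terms tend to zero, since $q_3^3\le\tau_o(p_o^{z_k})$. Consequently
$$
\limsup_{k\to\infty}\sum_{y\sim o}F_k(o,y)\le\min\{\deg(o),C^\kappa\}\qquad\text{on }\mathcal N .
$$

Let $k\to\infty$ in (13) and then $\kappa\to0$, using $\deg(o)$ as an integrable majorant. We obtain $\mathbb E[\deg(o);\mathcal N]\le2\,\mathbb P(\mathcal N)$.

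If $\mathbb P(\mathcal N)>0$, the tree conditioned on $\mathcal N$ is unimodular and infinite, with mean degree at most two. By (F4) it has at most two ends, which contradicts (T). ∎

## 3 Results

### 3.1 Absence of Singular Continuous Spectrum

**Theorem 1.** *Let $(T,o)$ satisfy (T). Let $M$ belong to ensemble (A), (L) or (S), with i.i.d. absolutely continuous couplings or potentials. Then almost surely $M$ has no singular continuous spectrum.*

*Proof.* Only infinite trees need be considered. By Lemma 5 and Fubini's theorem, the narrow energies almost surely form a Lebesgue-null set. For almost every environment we can therefore choose one value $\xi_0$ of the root variables for which this holds.

Let $Z$ consist of the energies that are narrow for $\xi_0$ or not regular for $\xi_0$. It is a null set and does not depend on $\xi$. By Lemma 1(ii), an energy that is narrow for $\xi$ and regular for $\xi_0$ is narrow for $\xi_0$. So $Z$ contains all energies that are narrow for $\xi$.

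Lemma 4 now says that $\mu_o^{\rm sc}$ is almost surely carried by $Z$. Lemma 2 says that almost surely $\mu_o(Z\setminus\{0\})=0$. Hence $\mu_o^{\rm sc}=0$. By (F4), $\mu_x^{\rm sc}=0$ for every $x$. ∎

Taking (S) on the regular tree of any degree at least three gives the result for the Anderson model on the Bethe lattice.

### 3.2 The Density of Localized States

The quantities (2) are defined for almost every $\lambda$. As in [4], the boundary value of $\Sigma$ is taken first and the width of the Lorentzian is sent to zero afterwards.

**Theorem 2.** *Under the assumptions of Theorem 1, $\rho_{s,\varepsilon}$ converges as $\varepsilon\to0$ to a function $\rho_s$, in $L^1(\{|\lambda|\ge\delta\})$ for every $\delta>0$. With $n_0=\mathbb E\mu_o(\{0\})$,*
$$
\mathbb E\mu_o^{\rm pp}=n_0\,\delta_0+\rho_s(\lambda)\,d\lambda,\qquad\mathbb E\mu_o^{\rm ac}=\rho_c(\lambda)\,d\lambda .
$$

*Proof.* The second formula follows from (F1). We prove the first in four steps.

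*Step 1: a carrier of the singular part.* Let $R$ be the set of $\lambda\ne0$ at which $\Gamma_{w\to y}(\lambda+i0)$ exists and is real for all $y\sim o$ and all children $w$ of $y$. It depends only on the environment. Equations (4) and (5) give
$$
\operatorname{Im}\Sigma=\sum_{y\sim o}M_{oy}^2|\Gamma_{y\to o}|^2\Big(\varepsilon+\sum_{w\sim y,\;w\ne o}M_{yw}^2\operatorname{Im}\Gamma_{w\to y}\Big). \tag{14}
$$
So at a regular $\lambda\neq0$ we have $a=0$ exactly when $\lambda\in R$. By (F1) and Lemma 3, for a.e. $\xi$,
$$
\mu_o^{\rm s}=1_R\,\mu_o\qquad\text{on }\mathbb R\setminus\{0\}. \tag{15}
$$

*Step 2: reduction to one variable.* In (A) and (L) an isolated root contributes only $\mathcal L_\varepsilon(\lambda)$, which vanishes in the stated limit, so we disregard this case. Define a variable $t$ as follows:

- in (S), $t=V_o$;
- in (A), $t=|\xi|^2>0$;
- in (L), $t=K_{oy}$ for one neighbour $y$.

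Condition on everything else, including the direction of $\xi$ in (A). Then $t$ has a density.

For any probability density $f$ on the range of $t$, the measure $\bar\mu=\int f(t)\mu_o\,dt$ has a density $r$ on $\mathbb R\setminus\{0\}$. For (S) and (A) this was shown in the proof of Lemma 2. In (L), Lemma 2 gives $m_y(\lambda+i0)\ne0$ for $\mu_o$-a.e. $\lambda\neq0$, so $\psi(y)=t/(t+m_y)\neq1$. Lemma 3(ii) then gives $\mu_o^{\rm s}\ll\mu_{\phi_y}$ away from $0$, and (F3) applies.

In (S), (A) and (L) respectively, $-1/G_{oo}$ has the form
$$
B-t,\qquad B+t\sigma,\qquad B+\frac{t\,m_y}{t+m_y},
$$
where $B$ is a Herglotz function independent of $t$; in (A), $B(z)=z$. Thus $G_{oo}=\alpha+\beta/(t-\gamma)$, with $(\alpha,\beta,\gamma)$ equal to
$$
(0,\,1,\,B),\qquad\Big(0,\,-\frac1\sigma,\,-\frac B\sigma\Big),\qquad\Big(\frac{-1}{B+m_y},\,\frac{-m_y^2}{(B+m_y)^2},\,\frac{-Bm_y}{B+m_y}\Big).
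$$
By (F1), for a.e. $\lambda\in R$ these coefficients have finite real boundary values, with $\beta\ne0$.

*Step 3: the limit for smooth $f$.* Assume $f$ is $C^1$, with compact support in the range of $t$. Put
$$
r_\varepsilon(\lambda)=\frac1\pi\int f(t)\operatorname{Im}\frac{-1}{\lambda+i\varepsilon+\Sigma(\lambda+i0)}\,dt .
$$
Both $r_\varepsilon(\lambda)$ and $\pi^{-1}\operatorname{Im}F_{\bar\mu}(\lambda+i\varepsilon)$ have the form
$$
\frac1\pi\operatorname{Im}\Big(\alpha_\varepsilon+\beta_\varepsilon\int\frac{f(t)\,dt}{t-\gamma_\varepsilon}\Big),
$$
with coefficients tending to the same boundary values $(\alpha,\beta,\gamma)$. For a.e. $\lambda\in R$, the Plemelj formula shows that each limit point is $\pm\beta f(\gamma)$. Both expressions are non-negative. Therefore
$$
\lim_{\varepsilon\to0}r_\varepsilon(\lambda)=r(\lambda)=|\beta|\,f(\gamma)\qquad\text{for a.e. }\lambda\in R. \tag{16}
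$$
Outside $R$, (15) and Fatou's lemma give $\liminf r_\varepsilon\ge r$ a.e.

For fixed $\varepsilon$ and $t$, the function $\zeta\mapsto-1/(\zeta+i\varepsilon+\Sigma(\zeta))$ is a bounded Herglotz function, asymptotic to $-1/\zeta$ at $i\infty$. It is thus the Stieltjes transform of an absolutely continuous probability measure. As $\varepsilon\to0$ it converges to $G_{oo}(\zeta)$. So the probability measures $r_\varepsilon\,d\lambda$ converge weakly to $\bar\mu$.

On the closed set $J=\{|\lambda|\ge\delta\}$ this gives $\limsup\int_Jr_\varepsilon\le\int_Jr$. Dominated convergence gives $\int_J(r-r_\varepsilon)^+\to0$. Together these imply $r_\varepsilon\to r$ in $L^1(J)$.

*Step 4: conclusion.* The maps $f\mapsto r_\varepsilon$ and $f\mapsto r$ are $L^1$-contractions. The convergence therefore extends to every density $f$, in particular to the conditional density of $t$. Multiplying by $1_R$ and taking expectations gives $\rho_{s,\varepsilon}\to\mathbb E[1_Rr]$ in $L^1(J)$.

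By (15), this limit is the density of $\mathbb E\mu_o^{\rm s}$ away from $0$. By Theorem 1, $\mu_o^{\rm s}=\mu_o^{\rm pp}$. ∎

For centred Gaussian couplings in (A), the identity $\rho_s(\lambda)=P_0(-\lambda)$ holds literally. Given $\deg(o)=k\ge1$, the variable $t$ is independent of $\sigma$ and has a scaled $\chi^2$ density $f_k$. On $\{a=0\}$, the variable $b=t\sigma$ therefore has the density
$$
P_0(b)=\mathbb E\big[\,|\sigma|^{-1}f_{\deg(o)}(b/\sigma);\;a=0,\ \deg(o)\ge1\big],\qquad b\ne0 .
$$
The function $uf_k(u)$ is continuous on $\mathbb R$ and bounded by a constant times $\sqrt k$. So $P_0$ is continuous away from $0$, and its convolution with $\mathcal L_\varepsilon$ converges pointwise there.

### 3.3 Poisson, Regular and Scale-Free Random Graphs

Random graphs with a degree distribution $(d_k)$ of finite mean converge locally to the unimodular Galton–Watson tree. Its root has degree law $(d_k)$, and every other vertex has $k-1$ children with probability proportional to $kd_k$. If $d_0+d_2<1$, this tree satisfies (T). Theorem 1 then combines with the zero–one law for boundary values (compare [23]) and the non-coexistence principle of [13].

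**Corollary 3.** *Let $T$ be a unimodular Galton–Watson tree with finite mean degree and $d_0+d_2<1$, and let $M$ be as in Theorem 1. There is a deterministic Borel set $\mathcal E$, possibly empty, with the following property. Almost surely on the event that $T$ is infinite, $M$ is purely absolutely continuous on $\mathcal E$ and pure point on its complement. In particular, at a.e. $\lambda\in\mathcal E$ only finite clusters contribute to $\rho_s$.*

*Proof.* Let $\theta(\lambda)$ be the probability that a cavity function directed towards the root has a real boundary value at $\lambda$. At a regular energy, (5) shows that this value is real exactly when the values of all the children are real.

So for a.e. $\lambda$, $\theta(\lambda)$ is a fixed point of the offspring generating function. It therefore equals $1$ or the extinction probability. Finite branches have real boundary values, so in the second case almost every infinite branch has a non-real one.

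Put $\mathcal E=\{\lambda\ne0:\theta(\lambda)<1\}$. By Fubini's theorem, on almost every infinite tree $R$ agrees with the complement of $\mathcal E$ up to a null set that depends only on the environment. By Lemma 2, $\mu_o$ does not charge this null set away from $0$. Now use (15), Theorem 1 and (F4). ∎

### 3.4 Dependence on the Regularizer

The computations in [4] use an extremely small $\varepsilon$ to decide whether $a$ vanishes. The next result shows that, for disorder with an almost everywhere positive density, no intermediate behaviour such as $\operatorname{Im}\Sigma\asymp\varepsilon^\kappa$ with $0<\kappa<1$ occurs on a set of energies of positive measure.

**Theorem 4.** *In the setting of Theorem 1, suppose that the density of the couplings or potentials is positive almost everywhere on $\mathbb R$. Then for a.e. $\lambda$, almost surely, either $\operatorname{Im}\Sigma(\lambda+i0)>0$ or $\operatorname{Im}\Sigma(\lambda+i\varepsilon)=O(\varepsilon)$.*

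*Proof.* Let $R'$ be the set of $\lambda\in R$ at which $\varepsilon^{-1}\operatorname{Im}\Gamma_{w\to y}$ is unbounded for one of the functions $\Gamma_{w\to y}$ in the inner sums of (14). It depends only on the environment. By (14), it suffices to show that $R'$ is almost surely null.

At an atom $\lambda$ of $\mu_o$,
$$
\operatorname{Im}\Sigma\le1/\operatorname{Im}G_{oo}\le\varepsilon/\mu_o(\{\lambda\}).
$$
Non-zero atoms are regular by Lemma 3, so by (14) none lies in $R'$. Theorem 1 and (15) give $\mu_o(R')=0$ almost surely. By positivity of the density, this holds for Lebesgue-a.e. $t$ in its range.

By (16), $|\beta|f(\gamma)=0$ a.e. on $R'$ for each smooth test density $f$. In (S) and (L), $t$ ranges over $\mathbb R$, so $R'$ is null.

In (A), $t$ ranges over $(0,\infty)$, and we obtain only $\mathbb P(\lambda\in R',\ \lambda\sigma<0)=0$ for a.e. $\lambda$. In this ensemble, however, $R'$ does not depend on the couplings between the first and second generations. Conditionally on everything else, these couplings are with positive probability so small that each $\Gamma_{y\to o}$ has the sign of $-1/\lambda$. This forces $\lambda\sigma<0$. Hence $\mathbb P(\lambda\in R')=0$. ∎

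### 3.5 Hyperbolic Groups

The argument extends to graphs with many loops, on which there is no cavity recursion.

**Theorem 5.** *Let $M^0$ be the adjacency matrix of a locally finite Cayley graph of a non-elementary hyperbolic group $W$. Let the $V_x$ be i.i.d. with an absolutely continuous law. Then $M=M^0+\operatorname{diag}(V_x)$ almost surely has no singular continuous spectrum.*

*Proof.* Let $o$ be the identity, and let $\overline W$ be the Gromov compactification, a compact metrizable space. We use two standard facts [24]: $W$ acts properly discontinuously on the space $\Theta$ of triples of distinct points of $\overline W$, and it preserves no probability measure on $\overline W$.

*Step 1: a substitute for $\tau_x$.* Choose non-zero, non-negative functions $c_j\in C_c(\Theta)$, $j\ge1$, whose positivity sets cover $\Theta$. By proper discontinuity, $N_j=\sup_\Theta\sum_xc_j(x^{-1}\,\cdot)$ is finite. Put
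$$
c=\sum_j2^{-j}c_j/N_j,\qquad\tau_x(p)=\int c(x^{-1}\,\cdot)\,dp^{\otimes3},
$$
with $c$ extended by zero to $\overline W^{\,3}$. Then (10) holds. Moreover $\tau_o$ is weakly continuous, and $\tau_o(p)=0$ exactly when the support of $p$ has at most two points.

*Step 2: singular energies.* No $G_{xy}$ vanishes identically, since the leading coefficient of its expansion at $i\infty$ counts the geodesics from $x$ to $y$, up to sign. Let $G'$ be the resolvent with $o$ deleted. For $y\ne o$,
$$
g_y=(G_{oy}/G_{oo})\,g_o+G'\delta_y .
$$
Neither $G_{oy}/G_{oo}$ nor $G'$ depends on $V_o$. By (F1) and (F3), almost surely, for $\mu_o^{\rm s}$-a.e. $\lambda$ the ratio has a finite non-zero limit and $\varepsilon\|G'\delta_y\|^2=\operatorname{Im}G'_{yy}$ stays bounded. This gives (8), hence Lemma 3(i)–(iii), and the proof of Lemma 4 applies unchanged.

Thus $\mu_o^{\rm sc}$ is carried by $\{\lambda:\tau_o(p_o^{z_k})\to0\}$. This set does not depend on $V_o$. By (F3), it suffices to show that for a.e. fixed $\lambda$ the event $\mathcal N=\{\tau_o(p_o^{z_k})\to0\}$ has probability zero.

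*Step 3: all sources see the same support.* Let $D$ be a ball about $o$, and write $V_D$ for the potentials in $D$. The Schur complement formula gives
$$
G|_D=\big(\operatorname{diag}V_D-B_D(z)\big)^{-1},\qquad g_x=\sum_{y\in D}G_{xy}h_y\quad(x\in D).
$$
Here $h_y=\delta_y-(M|_{D^c}-z)^{-1}1_{D^c}M\delta_y$, and neither $h_y$ nor the matrix $B_D$ depends on $V_D$. By (F1) and Fubini's theorem, we may take $\lambda$ such that almost surely all $B_D(\lambda+i0)$ are finite and all $G_{xy}(\lambda+i0)$ are finite and non-zero.

Fix the potentials outside $D$, and let $v_x$ be row $x$ of $(\operatorname{diag}V_D-B_D(\lambda+i0))^{-1}$. Its entries are non-zero rational functions of $V_D$, and they are linearly independent. Indeed, if $v_x\cdot u\equiv0$, differentiation in $V_y$ gives $v_x(y)\,(v_y\cdot u)\equiv0$. So $v_y\cdot u\equiv0$ for all $y$, and $u=0$. Consequently, for each non-zero positive semidefinite matrix $Q$,
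$$
v_x^*Qv_x>0\qquad\text{for a.e. }V_D. \tag{17}
$$

Consider the positive semidefinite matrix-valued measures on $\overline W$ defined at $z=z_k$ by
$$
\Lambda_k(U)_{yy'}=\sum_{w\in U\cap W}\overline{h_y(w)}\,h_{y'}(w)\Big/\sum_{x\in D}\|h_x\|^2 .
$$
They have total trace one. So every subsequence has a further subsequence that converges weakly to some $\Lambda$. Along it, for a.e. $V_D$, each $p_x^{z_k}$ with $x\in D$ converges to the normalization of $v_x^*\Lambda v_x$. Applying (17) to a countable base of open sets shows that all these limits have the same support as $\operatorname{tr}\Lambda$.

Suppose $\mathcal N$ has positive conditional probability given the potentials outside $D$. Taking $x=o$ shows that this common support has at most two points. With $\bar p_D^{\,k}=|D|^{-1}\sum_{x\in D}p_x^{z_k}$, it follows that $\tau_o(\bar p_D^{\,k})\to0$ in conditional probability. Hence, for all $D$ and $\delta>0$,
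$$
\liminf_k\;\mathbb P\big(\tau_o(\bar p_D^{\,k})\le\delta\big)\ge\mathbb P(\mathcal N). \tag{18}
$$

*Step 4: an invariant measure.* The family $(p_x^{z_k})_{x\in W}$ is a random element of a compact space. Its law is invariant under the action $(p_x)\mapsto(w_*p_{w^{-1}x})$ of $W$. Take a subsequential limit in law.

By (18) and the portmanteau theorem, with probability at least $\mathbb P(\mathcal N)$ the supports of all the limiting measures lie in one set of at most two points. This event is invariant. If it had positive probability, we could condition on it and average the uniform measure on the union of the supports. That would give an invariant probability measure on $\overline W$, which is impossible. So $\mathbb P(\mathcal N)=0$. ∎

## 4 Conclusions

For i.i.d. absolutely continuous disorder on a tree satisfying (T), every state is a superposition of square-summable eigenvectors and absolutely continuous states. Away from zero energy, the two terms that Kühn separated in the cavity distribution are exactly the densities of these two kinds. In particular, in these ensembles any proof that an interval contains no absolutely continuous spectrum is also a proof that the spectrum there is pure point.

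The argument has definite limits. It does not locate the set $\mathcal E$ or show that it is a union of intervals. It gives no decay rate for the eigenvectors. It concerns the limiting operator, so it does not determine participation ratios of finite matrices.

Two extensions would be of particular interest. The first is to discrete disorder, including the bimodal couplings and unweighted Laplacians of [4], where a replacement for spectral averaging is needed. The second is to arbitrary nonamenable Cayley graphs, as the analogy with critical percolation [20] suggests.

## Appendix A. Self-Adjointness

We recall the dimension argument for essential self-adjointness; compare [25]. Let $P$ be the orthogonal projection onto the space of $\phi\in\ell^2(T)$ that satisfy $M\phi=i\phi$ pointwise. Put $D_n=\{x:\sum_y|M_{xy}|>n\}$.

The restriction of $M$ to the complement of $D_n$ is bounded and symmetric. So any such $\phi$ that vanishes on $D_n$ is zero. The partial isometry $U$ in the polar decomposition of $1_{D_n}P$ therefore satisfies $U^*U=P$ and $UU^*\le1_{D_n}$. Applying (3) to $|U_{xy}|^2$ gives
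$$
\mathbb E\,P_{oo}=\mathbb E\,(UU^*)_{oo}\le\mathbb P(o\in D_n)\longrightarrow0 .
$$
By (F4), $P=0$ almost surely. Since $M$ is real, both deficiency spaces vanish.
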